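# Scan blindness, coherence and OMP-based DOA estimation in mutually coupled random arrays

Claude

*Autonomous unpublished manuscript*

*Keywords:* Direction of arrival; Orthogonal Matching Pursuit (OMP); Mutual coupling; Mutual coherence; Random arrays; Dynamic range

## Abstract

Random arrays are often recommended for Direction Of Arrival (DOA) estimation on the grounds that mutual coupling averages out. We prove a precise form of this belief, with all orders of multiple scattering included. We consider large linear and planar arrays whose $L$ antennas are obtained by keeping each site of a lattice with a fixed probability. The coupling is passive, translation invariant and of any fixed strength. It must meet regularity conditions, which we verify for models of free-space and surface-wave coupling on a sufficiently fine lattice.

On any compact field of view that avoids the resonances of the coupling (in these models, grazing incidence), the array has no blind angle with high probability. Coupling changes its normalized beam pattern only by a gain factor and an error of at most $L^{-1/2+\varepsilon}$. For $\tau$ sources on the Nyquist grid with dynamic range DR, Orthogonal Matching Pursuit (OMP) then succeeds without knowing the coupling if $\tau^2\mathrm{DR}\le L^{1-\varepsilon}$ and the SNR is large compared with $(\log L)/L$. The dependence on DR is sharp up to $L^\varepsilon$ for some couplings, and it disappears when the coupling is known. For free-space coupling and sources on the horizon, a random planar array of side $n$ passes from negligible coupling to blindness at $L\asymp n^{3/2}$.

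## 1. Introduction

Finding the directions of a few sources from one snapshot of an antenna array is a sparse recovery problem, and OMP is among the cheapest ways of solving it. Its standard guarantees are stated in terms of mutual coherence [1,2]. Emadi, Miandji and Unger [3] asked how its probability of detection depends on the array configuration and on the dynamic range of the sources. They compare linear, circular and random arrays and find the random ones best. They also count the irregular coupling of a random array as an advantage, and treat that coupling as negligible in their simulations. Their analysis contains no coupling, and neither does the standard theory of random arrays [4–6].

In a physical array every antenna re-radiates into all the others, so the steering vector is multiplied by the inverse of an impedance matrix [7]. In periodic arrays this can cause *scan blindness*, where almost no power is received from certain directions [8]. Agrawal and Lo [9] argued in 1972 that random spacing removes blind angles, and simulations for radio astronomy support the view that coupling averages out [10]. We know of no proof for the full multiple scattering model. The DOA literature instead estimates the coupling [11] or designs arrays that reduce it [12], while perturbation bounds for sparse recovery [13,14] require the matrix error to be small.

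A perturbative argument cannot settle the question. In a planar array the mutual impedance decays like $1/r$ in free space and like $1/\sqrt r$ along a surface wave. Neither is square summable over the plane, and at fixed density the impedance matrix is unbounded as the array grows.

In this paper we analyze randomly thinned lattice arrays of fixed density, for a class of passive couplings that includes both cases. Away from the resonances of the coupling, we prove that large arrays have no blind angle and that the uncoupled coherence $L^{-1/2}$ survives up to a factor $L^\varepsilon$. This gives detection guarantees for on-grid sources with and without calibration. We also determine how dense a random planar array can be before coupling ceases to be negligible in azimuth.

Several tools are borrowed. Bounding fluctuations through single-site sensitivities follows quantitative homogenization [15]. The commutator argument of Lemma 1 is in the spirit of [16], and Lemma 3 adapts the golfing scheme [17]. The final duality step uses the stationarity behind the reaction concept [18].

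Section 2 gives the model, and Section 3 treats coherence and blindness for different configurations. Section 4 gives the guarantee for OMP, Section 5 shows that its dynamic range condition is needed, and Section 6 concludes. Proofs are in the appendices.

**Notations** – We write $j^2=-1$ and $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with normalized measure. Inner products are conjugate linear in the first argument, and $\|\cdot\|$ is the $\ell_2$ or operator norm. A set in the subscript restricts the summation. The Fourier series of a sequence $F$ is $\hat F(\xi)=\sum_xF(x)e^{-j\xi\cdot x}$. A symbol $m$ on $\mathbb T^d$ has coefficients $\check m$, and $m(D)$ denotes convolution with $\check m$. Constants $C,c>0$ do not depend on the size of the array.

## 2. Problem definition

The candidate antenna positions form a lattice of pitch $h$, which we identify with $\mathbb Z^d$, $d\in\{1,2\}$. The aperture is $\Omega=\{1,\dots,n\}^d$, and an array is a set $X\subseteq\Omega$ of $L$ sites. A *random array of density $p$* contains each site independently with probability $p$.

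Let $\kappa=2\pi h/\lambda$, where $\lambda$ is the wavelength. A source at azimuth $\phi$ has spatial frequency $u=\kappa\cos\phi$ when $d=1$. When $d=2$ and the elevation is $\vartheta$, it has $u=\kappa\cos\vartheta\,(\cos\phi,\sin\phi)$. Grazing incidence, $|u|=\kappa$, means end-fire for a linear array and the horizon for a planar one. The *nominal* steering vector is $a_u(x)=e^{ju\cdot x}$.

Let $z(x-x')$ be the mutual impedance between two sites, with the load included in $z(0)$. Write $Z$ for convolution with $z$, and $Z_X$ for its restriction to $X$. Following [7], the *true* steering vector is the vector of currents

$$b_u=Ga_u,\qquad G=Z_X^{-1}. \tag{1}$$

We call a direction blind if $\|b_u\|^2/L\to0$ as the array grows.

**Definition.** A bounded kernel $z$ is *admissible* if it satisfies the following conditions.

**(A1)** $\operatorname{Re}\langle J,ZJ\rangle\ge\|J\|^2$ for every finitely supported $J$.

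**(A2)** The Fourier series $\hat Z$ of $z$, taken as a distribution, is a smooth function outside a closed *resonant set* $\Sigma\subset\mathbb T^d$. With $\rho=\min\{1,\operatorname{dist}(\cdot,\Sigma)\}$, the set $\{\rho\le\delta\}$ has measure at most $C\delta$. The admittance $Y=\hat Z^{-1}$ extends continuously to $\mathbb T^d$, and $|\partial^\alpha Y|\le C_\alpha\rho^{-|\alpha|}$ for all $\alpha$.

**(A3)** One of the following holds, with the coefficient bound required for $|x|\ge2$:

- (a) $Y$ is Hölder continuous, and for some $b\ge0$ we have $|\hat Z|\le C\rho^{-b}$ and $|\check Y(x)|\le C|x|^{-d}\log^b|x|$.
- (b) $d=1$, $|\hat Z|\le C\log(2/\rho)$ and $|\check Y(x)|\le C|x|^{-1}\log^{-2}|x|$.

Condition (A1) says that the antennas are passive, with the load resistance as the unit. It gives $\|G\|\le1$ and $\operatorname{Re}\hat Z\ge1$ outside $\Sigma$. None of the conditions requires weak coupling.

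Every finitely supported kernel satisfying (A1) is admissible with $\Sigma=\emptyset$. The main long-range examples are

$$z=(1+jX_0)\delta_0+R_1k_1+R_2k_2,\qquad k_1(x)=\frac{je^{-j\kappa|x|}}{\kappa|x|},\qquad k_2(x)=H_0^{(2)}(\kappa_s|x|), \tag{2}$$

where $k_1(0)=k_2(0)=1$, $X_0\in\mathbb R$, $R_1>0$ and $R_2\ge0$. Here $k_1$ is the coupling of isotropic radiators, and the Hankel function $k_2$ models a surface wave. We call the case $R_2=0$, $0<\kappa<\pi$, *free-space coupling*.

**Proposition 1.** *Free-space coupling is admissible for $d=1,2$, with $\Sigma=\{|\xi|=\kappa\}$. If $d=2$ and $0<\kappa<\kappa_s<\pi$, every kernel (2) is admissible, with $\Sigma=\{|\xi|=\kappa\}\cup\{|\xi|=\kappa_s\}$.*

The proof is in Appendix B. The *field of view* is a fixed compact set $U\subset\mathbb T^d$ disjoint from $\Sigma$. For the kernels in Proposition 1, it may be any compact set of non-grazing directions.

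## 3. Mutual coherence

### 3.1. Random array

Define the mean amplitude and power gains of an element by

$$g(u)=\frac{\mathrm E\langle a_u,b_u\rangle_X}{\mathrm EL},\qquad g_2(u)=\frac{\mathrm E\|b_u\|^2}{\mathrm EL}. \tag{3}$$

They satisfy $|g|^2\le g_2\le1$. The following theorem is our main result.

**Theorem 1.** *Fix an admissible coupling, a density $p\in(0,1]$ and a field of view $U$. There is $c>0$ such that the following holds for every $\varepsilon,q>0$ and all sufficiently large $n$. We have $\operatorname{Re}g\ge c$ on $U$, and with probability at least $1-n^{-q}$, simultaneously for all $u,v\in U$,*

$$\big|\langle a_v,b_u\rangle_X-g(u)\langle a_v,a_u\rangle_X\big|\le L^{1/2+\varepsilon}, \tag{4}$$

$$\big|\langle b_v,b_u\rangle_X-g_2(u)\langle a_v,a_u\rangle_X\big|\le L^{1/2+\varepsilon}. \tag{5}$$

The proof is given in Appendix A.

Taking $v=u$ in (5) gives $\|b_u\|^2\ge c^2L/2$ throughout $U$, so there is no blind angle. The theorem does not say that $b_u$ is close to $g(u)a_u$. It says that their difference is nearly orthogonal to every nominal steering vector in the field of view.

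Hoeffding's inequality and a net give, with the same probability,

$$\big|\langle a_v,a_u\rangle_X-p\langle a_v,a_u\rangle_\Omega\big|\le L^{1/2+\varepsilon}\quad\text{for all }u,v. \tag{6}$$

For distinct points of the Nyquist grid $(2\pi/n)\mathbb Z^d$ we have $\langle a_v,a_u\rangle_\Omega=0$. On the part of this grid in $U$, the true steering vectors therefore have mutual coherence $O(L^{-1/2+\varepsilon})$. For $p<1$, the normalized sidelobes are already of order $L^{-1/2}$ without coupling.

### 3.2. Uniform array

The next result shows that randomness matters, and that $\Sigma$ has to be excluded.

**Theorem 2.** *Consider free-space coupling and $n\ge2$.*

*(i) For every array $X\subseteq\Omega$ and every $u\in\Sigma$,*

$$\|b_u\|^2\le Cn/\log n\quad(d=1),\qquad \|b_u\|^2\le Cn^{3/2}\quad(d=2). \tag{7}$$

*(ii) For $d=2$, a random array of any density $p$, and every $u$,*

$$\mathrm E\|b_u-a_u/z(0)\|_X^2\le C(p^2n+p\log n)\,\mathrm EL, \tag{8}$$

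*where $C$ does not depend on $p$.*

The proof is in Appendix B.

Consider the uniform array $X=\Omega\cap m\mathbb Z^d$ with fixed spacing $mh>\lambda/2$. The direction $u=(\kappa-2\pi/m)e_1$ satisfies $|u|<\kappa$, but $a_u=a_{\kappa e_1}$ on $X$. By (7), this direction is blind. By Theorem 1, a random array of the same density $p=m^{-d}$ is not blind there.

### 3.3. Planar array in azimuth

The planar arrays of [3] observe sources on the horizon, where $u\in\Sigma$. For free-space coupling, Theorem 2 gives the threshold in this setting. If $\mathrm EL=o(n^{3/2})$, then (8) shows that coupling is negligible in mean square. If $L/n^{3/2}\to\infty$, then (7) shows that every azimuth is blind, however the antennas are placed in $\Omega$.

## 4. OMP performance guarantee

Let $u_1,\dots,u_N$ be the Nyquist grid points in $U$. Let $\mathbf A$ and $\mathbf B$ be the $L\times N$ matrices with columns $a_{u_i}$ and $b_{u_i}$. The array receives

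$$\mathbf y=\mathbf B\mathbf s+\mathbf w. \tag{9}$$

Here $\mathbf s$ has support $\Lambda$ of size $\tau$, its nonzero entries have moduli in $[s_{\min},s_{\max}]$, and $\mathbf w$ is circular Gaussian noise with covariance $\sigma^2\mathbf I$. As in [3], we put $\mathrm{DR}=(s_{\max}/s_{\min})^2$ and $\mathrm{SNR}=(s_{\min}/\sigma)^2$.

In each of $\tau$ iterations, OMP selects the column most correlated with the residual and projects $\mathbf y$ off the span of the selected columns. *Uncalibrated* OMP uses $\mathbf A$, and *calibrated* OMP uses $\mathbf B$ with normalized columns. Detection means that the selected set is $\Lambda$.

**Theorem 3.** *In the setting of Theorem 1 there is $c_1>0$ such that, for every $\varepsilon,q>0$ and all large $n$, the array has the following properties with probability at least $1-n^{-q}$.*

*(a) For every $\mathbf s$ with $\tau^2\mathrm{DR}\le L^{1-\varepsilon}$, uncalibrated OMP satisfies*

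$$\Pr\{det.\}\ge1-Ne^{-c_1L\,\mathrm{SNR}}. \tag{10}$$

*(b) For every $\mathbf s$ with $\tau^2\le L^{1-\varepsilon}$, of any dynamic range, calibrated OMP satisfies (10).*

*(c) For every support, if the amplitudes are independent with zero mean given the array, then selecting the $\tau$ largest values of $|\langle\mathbf A_i,\mathbf y\rangle|$ gives*

$$\Pr\{det.\}\ge1-4N\exp\Big(-\frac{c_1L^{1-\varepsilon}}{\tau\,\mathrm{DR}}\Big)-Ne^{-c_1L\,\mathrm{SNR}}. \tag{11}$$

The proof, in Appendix C, combines Theorem 1 with the arguments of [1,2,19].

Coupling of any fixed strength thus costs only a constant factor in the SNR exponent. Calibration removes the condition on dynamic range. Part (c) concerns the correlations before any projection, which are the quantities estimated in [3]. Like the bound there, it separates a dynamic range term from a noise term.

## 5. The dynamic range limit

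Without coupling, part (b) shows that on-grid OMP has no dynamic range limit. Even nearest-neighbor coupling creates one.

**Proposition 2.** *Let $0<p<1$ and let $U$ be a compact neighborhood of $0$. Let $z(0)=1$, $z(\pm e_1)=j\nu$, and $z=0$ elsewhere, where $\nu>0$ is a sufficiently small constant. With probability tending to one, there is a noiseless on-grid scene with two sources and $\mathrm{DR}\le CL$ on which uncalibrated OMP fails.*

The proof is in Appendix C. Over the class of admissible couplings, the dependence on DR in Theorem 3(a) is therefore sharp up to $L^\varepsilon$.

## 6. Conclusion

For randomly thinned lattice arrays of fixed density and admissible coupling, we proved that there are no blind angles away from resonance and that the coherence keeps its uncoupled order up to $L^\varepsilon$. For a fixed number of on-grid sources, uncalibrated OMP tolerates a dynamic range of $L^{1-\varepsilon}$, and in general no more than order $L$.

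The results are asymptotic, and we have not evaluated the constants. It remains open to prove Theorem 1 uniformly as $p\to0$, or for positions that are not restricted to a lattice.

## Appendix A. Proof of Theorem 1

We first solve the problem for the periodic extension of the array, where symmetry determines the mean solution. We then cut this solution off near the edge of the aperture without exciting the resonances, and compare it with the finite array.

To obtain (5), we allow $z(x)$ to be a square matrix of fixed size. Currents and voltages are then vector valued, and (A1)–(A3) are read with matrix norms. Fix $u\in U$ and a unit vector $e$, and put $a=a_ue$. The adjoint $Z^*$ is admissible with the same $\Sigma$, so every lemma also applies to it.

### A.1. Conventions

Fix a small $\varepsilon>0$ and put $\ell=n^\varepsilon$. We write $S\lesssim T$ if $S\le n^{C\varepsilon}T$ for large $n$, with $C$ absolute. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$. An event is *overwhelming* if its complement has negligible probability. All estimates are uniform over directions in $U$.

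*Frequency cutoffs.* Put $\varphi_0=1$. For $k\ge1$ choose a smooth $0\le\varphi_k\le1$, equal to one on $\{\rho\le2^{-k}\}$ and to zero on $\{\rho\ge2^{1-k}\}$, with $|\partial^\alpha\varphi_k|\le C_\alpha2^{k|\alpha|}$. Put $\psi_k=\varphi_{k-1}-\varphi_k$. Let $k_*$ be the largest $k$ with $2^k\le n/\ell^2$. Choose $k_0$ so that $\delta=2^{-k_0}\in[\log^{-2}n,\,2\log^{-2}n)$, and put $M=\sup_{\rho\ge\delta}|\hat Z|$.

If $1\le t\le n$ and $|\partial^\alpha m|\le C_\alpha nt^{|\alpha|}$ for all $\alpha$, integration by parts shows that

$$\sum_{|x|\ge t\ell}|\check m(x)|\ \text{ is negligible.} \tag{A.1}$$

This applies with $t=2^k$ to $\varphi_k$, $\psi_k$ and $Y\psi_k$. It applies with $t=1$ to $(1-\varphi_{k_0})\hat Z$, each derivative of which is bounded by a power of $\log n$.

*Spatial cutoffs.* The depth of a site is its distance from $\mathbb Z^d\setminus\Omega$. For $0\le k\le k_*$, let $0\le\chi_k\le1$ vanish at depth at most $3\cdot2^k\ell$, equal one at depth at least $4\cdot2^k\ell$, and be smooth on the scale $2^k\ell$. Then $\hat\chi_k$ and each of its derivatives are negligible at distance at least $\delta$ from the origin. Let $\Omega'$ be the set of sites of depth at least $4\ell$.

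*Truncated admittance.* Fix a smooth $0\le\theta\le1$, supported in the unit ball and equal to one near $0$. Let $Y_s$ have coefficients $\check Y(x)\theta(x/s)$. By (A3), $\sup|Y-Y_s|\le\eta(s)$, where $\eta(s)=Cs^{-\gamma}$ for some $0<\gamma\le1/2$ in case (a), and $\eta(s)=C/\log s$ in case (b).

The symbol $Y_n$ is the convolution of $Y$ with a Schwartz function of width $1/n$, whose integral is one and whose other moments vanish. Taylor's formula and (A2) therefore show that

$$Y_n-Y\ \text{ is negligible on }\{\rho\ge\ell^2/n\}. \tag{A.2}$$

### A.2. The periodic array

Let $\mathcal H$ consist of the sequences with $F(x+nk)=e^{jnu\cdot k}F(x)$ for all $k\in\mathbb Z^d$, with the inner product over $\Omega$. It is the orthogonal sum of the spaces of plane waves with frequencies $\xi\in u+(2\pi/n)\mathbb Z^d$. Symbols act on these spaces by multiplication.

Extend $X$ periodically, let $P$ be multiplication by its indicator, and put $Q=I-P$. Let $\Pi$ project onto the frequencies with $\rho(\xi)\le4\delta$. By (A2), these form a fraction at most $C\delta$ of all frequencies.

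We use the matrix Chernoff bound [20]. If a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $R$, has mean $pI$, then its least eigenvalue is below $p/2$ with probability at most $re^{-p/(8R)}$. Applied to $\Pi P\Pi$, with $R=C\delta$, it shows that with overwhelming probability

$$\|PF\|^2\ge\tfrac p2\|F\|^2\quad\text{for all }F\in\Pi\mathcal H. \tag{A.3}$$

Call $X$ *good* if this holds with $p/4$ in place of $p/2$. If (A.3) holds, then $X$ remains good when any one site is added or removed.

We seek a voltage $V\in\mathcal H$ equal to $a$ on $X$, whose current $J=Y_nV$ vanishes outside $X$. Equivalently,

$$\mathcal AV=Pa,\qquad\mathcal A=P+QY_n. \tag{A.4}$$

**Lemma 1.** *If $X$ is good, then $\|\mathcal A^{-1}\|\le K:=CM^2$ and $\|V\|_\infty+\|J\|_\infty\lesssim1$.*

Here $K\le(\log n)^C$ in case (a), and $K\le C(\log\log n)^2$ in case (b). In both cases $K^2\eta(n)\to0$.

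**Proof.** Passivity gives $\operatorname{Re}Y\succeq Y^*Y$ outside $\Sigma$, and hence everywhere by continuity. In particular $|Y|\le1$. If $(P+QY)F=B$, then

$$\|YF\|^2\le\operatorname{Re}\langle F,YF\rangle=\operatorname{Re}\big(\langle PB,YF\rangle+\langle F,QB\rangle\big)\le2\|B\|\|F\|.$$

Also $\|(I-\Pi)F\|\le M\|YF\|$, and goodness gives $\|\Pi F\|\le C(\|B\|+\|(I-\Pi)F\|)$. Thus $\|F\|\le C\|B\|+CM(\|B\|\|F\|)^{1/2}$, so $\|F\|\le CM^2\|B\|$. Since $M^2\eta(n)\to0$, the bound persists with $Y_n$ in place of $Y$.

For the pointwise bound, define

$$\mathcal N(r)=\sup_{x_0}r^{-d/2}\|V\|_{\{|x-x_0|\le r\}}.$$

Then $\mathcal N(n)\le CK$, and a covering argument gives $\mathcal N(R)\le C\mathcal N(r)$ for $R\ge r\ge1$.

Let $r$ be large and $4r\le R\le n$. Take a periodic cutoff $\chi$ with Lipschitz constant $1/r$, equal to one within distance $r$ of $x_0+n\mathbb Z^d$ and to zero beyond distance $2r$. Then

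$$\mathcal A(\chi V)=\chi Pa+Q[Y_n,\chi]V.$$

Comparing $Y_n$ with $Y_s$ for $s=\sqrt r$, we get

$$\|[Y_n,\chi]\|\le4\eta(s)+r^{-1}\sum_{|x|\le s}|x||\check Y(x)|\le C\eta(\sqrt r).$$

Apply this bound to the part of $V$ within distance $R$ of $x_0+n\mathbb Z^d$, whose norm is at most $R^{d/2}\mathcal N(R)$. On the remaining part, the commutator equals $-\chi Y_n$. By Cauchy–Schwarz on dyadic shells, its value at each site is at most $Ct(R)\mathcal N(R)$, where

$$t(R)=\sum_{s=R/2,\,R,\,2R,\dots\le n}s^d\max_{s\le|x|<2s}|\check Y(x)|.$$

It follows that

$$\mathcal N(r)\le CK\Big[1+\big(\eta(\sqrt r)(R/r)^{d/2}+t(R)\big)\mathcal N(R)\Big]. \tag{A.5}$$

In case (a), take $R=r^{1+\gamma/d}$. Then (A.5) gives $\mathcal N(r)\le(\log n)^C(1+\mathcal N(R))$. Starting from $R=n$, a number of steps independent of $n$ reaches some $r\le\ell$, with $\mathcal N(r)$ bounded by a power of $\log n$.

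In case (b), take $r=\ell$ and $R=4r$. The total coefficient of $\mathcal N(R)$ is $O(K/\log n)=o(1)$. That term can be absorbed, which gives $\mathcal N(r)\le CK$.

In both cases $\|V\|_\infty\le r^{d/2}\mathcal N(r)\lesssim1$. Finally, $\|\check Y_n\|_1\le(\log n)^C$ gives the bound for $J$. □

Set $V=J=0$ when $X$ is not good. Both the distribution of $X$ and goodness are invariant under cyclic shifts. Hence

$$\mathrm EV=a_uf_0,\qquad\mathrm EJ=a_uf, \tag{A.6}$$

for constant vectors with $|f_0|,|f|\lesssim1$.

**Lemma 2.** *For every fixed sequence $H$ supported in a translate of $\Omega$, with overwhelming probability*

$$|\langle H,V-\mathrm EV\rangle|+|\langle H,J-\mathrm EJ\rangle|\lesssim\|H\|.$$

**Proof.** Identify $H$ with its extension in $\mathcal H$. Suppose (A.3) holds, and let a superscript $x$ denote switching the occupancy of site $x$. From (A.4),

$$\mathcal A(V^x-V)=(P^x-P)(a-V^x+J^x).$$

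The right side is supported at $x$ in each period. Lemma 1 therefore gives $|\langle H,V^x-V\rangle|\lesssim|((\mathcal A^{-1})^*H)(x)|$, and so

$$\Gamma^2:=\sum_{x\in\Omega}|\langle H,V^x-V\rangle|^2\lesssim\|H\|^2.$$

When (A.3) fails, we still have $\Gamma\le n^C\|H\|$.

For a function $F$ of independent Bernoulli variables, with $\Gamma^2=\sum_x|F^x-F|^2$, the moment inequality of [21] gives $\|F-\mathrm EF\|_{L^q}\le C\sqrt q\,\|\Gamma\|_{L^q}$ for $q\ge2$. Markov's inequality, with $q$ fixed but arbitrarily large, proves the claim for $V$. For $J$, replace $H$ by $Y_n^*H$. □

**Lemma 3.** *For large $n$ we have $\operatorname{Re}\langle e,f\rangle\ge c$, where $c>0$ depends only on $Z$, $p$ and $U$.*

**Proof.** We construct a current on $X$ that correlates with $a$ and almost avoids the resonances. Let $i_*=\lfloor\log_4n\rfloor$. We may realize $X$ so that it contains independent random sets $X_0,\dots,X_{i_*}$ of densities $p_i=2^{-i-1}p$. Let $\Pi_i$ project onto the frequencies with $\rho\le4^{-i}$, and define

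$$H_0=a,\qquad R_i=(p_i^{-1}1_{X_i}-1)H_i,\qquad H_{i+1}=-\Pi_iR_i.$$

Given the earlier sets, the entries of $R_i$ in $\Omega$ are independent and centered, with variances at most $|H_i(x)|^2/p_i$. The diagonal entries of $\Pi_i$ are at most $C4^{-i}$. Thus $m_i=n^{-d}\mathrm E\|H_i\|^2$ satisfies $m_{i+1}\le C2^{-i}m_i$, and so

$$m_i\le C^i2^{-i(i-1)/2}.$$

The current $T=\sum_{i\le i_*}p_i^{-1}1_{X_i}H_i$ is supported on $X$, and

$$T=a+\sum_{i\le i_*}(I-\Pi_i)R_i-H_{i_*+1}=Y^*W-H_{i_*+1},$$

where $W=\hat Z^*\big(a+\sum_i(I-\Pi_i)R_i\big)$. In either case of (A3), $|\hat Z|\le C^{i+1}$ on $\{\rho>4^{-i}\}$. The decay of $m_i$ now gives

$$\mathrm E\|W\|^2\le Cn^d,\qquad\mathrm E|\langle T,a\rangle-n^d|^2\le Cn^d,$$

and shows that $\mathrm E\|H_{i_*+1}\|^2$ is negligible. For the second bound we used that $(I-\Pi_i)a$ is either $a$ or $0$.

With probability at least $1/2$, therefore, $X$ is good, $\|W\|\le Cn^{d/2}$, $|\langle T,a\rangle|\ge n^d/2$ and $\|H_{i_*+1}\|\le1$. On this event $\|V\|\le Kn^{d/2}$, and

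$$\langle T,a\rangle=\langle T,V\rangle=\langle W,YV\rangle+O(Kn^{d/2}).$$

Hence $\|YV\|^2\ge cn^d$. Since $J$ is supported on $X$,

$$\operatorname{Re}\langle a,J\rangle=\operatorname{Re}\langle V,Y_nV\rangle\ge\|YV\|^2-\eta(n)K^2n^d\ge cn^d/2.$$

By Lemma 2, $\langle a,J\rangle=n^d\langle e,f\rangle+o(n^d)$ with overwhelming probability. The two events intersect, which proves the claim. □

### A.3. The finite array

From here on, $X$ again denotes the finite array, while $V$ and $J$ remain defined on all of $\mathbb Z^d$. Put

$$\tilde V=\sum_{k=1}^{k_*}\psi_k(D)(\chi_kV),\qquad\tilde J=\sum_{k=1}^{k_*}(Y\psi_k)(D)(\chi_kV).$$

Frequencies closer to $\Sigma$ are thus cut off farther from the edge. Both sequences have smooth Fourier series supported away from $\Sigma$, so $Z\tilde J=\tilde V$ exactly. By (A.1), both have negligible $\ell_1$ norm outside $\Omega'$.

**Lemma 4.** *With overwhelming probability,*

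$$\|\tilde V-V\|_\Omega+\|\tilde J-J\|_\Omega\lesssim n^{(d-1)/2}.$$

*In particular, $\|\tilde V-a\|_X+\|\tilde J\|_{\Omega\setminus X}\lesssim n^{(d-1)/2}$.*

**Proof.** We have

$$V-\tilde V=\varphi_{k_*}(D)V+\sum_k\psi_k(D)\big((1-\chi_k)V\big).$$

By (A.2), up to a negligible error,

$$J-\tilde J=\varphi_{k_*}(D)J+\sum_k(Y\psi_k)(D)\big((1-\chi_k)V\big).$$

Let $m$ be $\psi_k$ or $Y\psi_k$. By (A.1), the $k$th term is negligible on $\Omega$ except at depth at most $5\cdot2^k\ell$. This layer contains $\lesssim2^kn^{d-1}$ sites. We treat the fluctuation and the mean of $V$ separately.

By (A2) and Parseval's identity, $\|\check m\|\le C2^{-k/2}$. Truncate $\check m$ using (A.1), and apply Lemma 2 at each site. This gives

$$\big|m(D)\big((1-\chi_k)(V-\mathrm EV)\big)\big|\lesssim2^{-k/2}\quad\text{on }\Omega.$$

The squared norm of this contribution is therefore $\lesssim n^{d-1}$.

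For the mean $a_uf_0$, first suppose that $2^{2-k}\le\rho(u)/2$. Then $m(D)(a_uf_0)=0$. Also $m(D)(\chi_ka_uf_0)$ is negligible, because $u$ is at a fixed positive distance from the support of $m$. Only boundedly many $k$ remain. For these $\|\check m\|_1\le C$, and the layer contains $\lesssim n^{d-1}$ sites.

Finally, $\varphi_{k_*}(u)=0$. By Lemma 2, the two terms involving $\varphi_{k_*}$ have squared norm $\lesssim n^d2^{-k_*}\lesssim n^{d-1}$. Summing the $O(\log n)$ contributions proves the lemma. □

The next lemma bounds the voltage at empty sites.

**Lemma 5.** *Assume (A.3) and write $\varphi=\varphi_{k_0}$. Let $F$ and $E$ be sequences bounded by a fixed power of $n$, such that $(1-\varphi)(D)E-((1-\varphi)\hat Z)(D)F$ is uniformly negligible. Then, up to a negligible error,*

$$\|E\|_{\Omega'}\lesssim\|E\|_X+\|F\|_\Omega.$$

**Proof.** Write $E=E_1+E_2$, where $E_2=\varphi(D)E$. We omit negligible errors. By (A.1), $\|\chi_0E_1\|\le M\|F\|_\Omega$.

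The sequence $\chi_0E_2$ is supported in $\Omega$, and its Fourier series at $\xi$ is the pairing of $E$ with $\varphi(D)(\chi_0a_\xi)$. If $\rho(\xi)>4\delta$, the latter sequence has negligible $\ell_1$ norm, by the decay of $\hat\chi_0$. Thus the extension of $\chi_0E_2$ in $\mathcal H$ lies in $\Pi\mathcal H$ up to a negligible error. Now (A.3) gives

$$\|\chi_0E_2\|\le C\|\chi_0E_2\|_X\le C\big(\|E\|_X+\|\chi_0E_1\|\big).$$

Since $\chi_0=1$ on $\Omega'$, the claim follows. □

**Proof of Theorem 1.** Extend $G$ by zero outside $X$. Fix $v\in U$ and a unit vector $e'$, and put $a'=a_ve'$. We work on the overwhelming events above, for both $(Z,a)$ and $(Z^*,a')$.

*Step 1: comparison in norm.* For a unit vector $B$ supported on $X$, apply Lemma 5 to $Z^*$ with $F=G^*B$ and $E=Z^*F$. Here $E=B$ on $X$, so $\|1_{\Omega'}Z^*G^*\|\lesssim1$. Equivalently, $\|GZ1_{\Omega'}\|\lesssim1$.

Put $\Delta J=Ga-J$ and $\Delta V=ZGa-V$. The identity $Z\tilde J=\tilde V$ gives

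$$1_X\tilde J-Ga=G(\tilde V-a)-GZ(1_{X^c}\tilde J).$$

The part of $\tilde J$ outside $\Omega'$ contributes negligibly, because $z$ is bounded. Lemma 4 now yields $\|\Delta J\|_\Omega\lesssim n^{(d-1)/2}$.

By (A.2), Lemma 5 applies to $F=\Delta J$ and $E=\Delta V$. Since $\Delta V=0$ on $X$, we obtain

$$\|\Delta J\|_\Omega+\|\Delta V\|_{\Omega'}\lesssim n^{(d-1)/2}. \tag{A.7}$$

*Step 2: duality.* Let $\tilde J',\tilde V'$ be the sequences of Lemma 4 for $(Z^*,a')$. Since $Z^*\tilde J'=\tilde V'$, we have $\langle\tilde V',Ga\rangle=\langle\tilde J',ZGa\rangle$. Expanding $V$ in plane waves and using (A.2) shows that $\langle\tilde V',J\rangle-\langle\tilde J',V\rangle$ is negligible. These sums run over $\mathbb Z^d$.

Subtract the two relations. We have $\Delta J=0$ on $\Omega\setminus X$ and $\Delta V=0$ on $X$, and both test sequences are negligible outside $\Omega'$. Up to a negligible error, therefore,

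$$\langle a',\Delta J\rangle_X=\langle a'-\tilde V',\Delta J\rangle_X+\langle\tilde J',\Delta V\rangle_{\Omega'\setminus X}.$$

By Lemma 4 and (A.7), both terms on the right have modulus $\lesssim n^{d-1}\le n^{d/2}$. Lemma 2 with $H=1_\Omega a'$ then gives

$$\big|\langle a',Ga\rangle-\langle e',f\rangle\langle a_v,a_u\rangle_\Omega\big|\lesssim n^{d/2}. \tag{A.8}$$

*Step 3: the gain and uniformity.* Take $v=u$ in (A.8) and take expectations. The exceptional event contributes negligibly, since $|\langle a',Ga\rangle|\le n^d$ always holds. With $g$ defined entrywise by (3), we find

$$|\langle e',f\rangle-p\langle e',g(u)e\rangle|\lesssim n^{-d/2}.$$

Lemma 3 gives the lower bound on $\operatorname{Re}g$. Substituting in (A.8) and using (6) bounds the left side of (4) by $n^{d/2+C\varepsilon}$ for each fixed pair $u,v$.

That left side is Lipschitz in $(u,v)$ with constant $Cn^{d+1}$. A union bound over an $n^{-3}$-net of $U\times U$ makes the estimate simultaneous. Since $L\ge pn^d/2$ with overwhelming probability and $\varepsilon$ is arbitrary, (4) follows.

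*Step 4: the true manifold.* For a scalar admissible $Z$, consider

$$\mathcal Z=2\begin{pmatrix}Z&0\\-I&Z^*\end{pmatrix},\qquad\mathcal Z_X^{-1}=\frac12\begin{pmatrix}G&0\\G^*G&G^*\end{pmatrix}.$$

It satisfies (A1), because $2(\|J_1\|^2+\|J_2\|^2-\|J_1\|\|J_2\|)\ge\|J_1\|^2+\|J_2\|^2$. The nonzero entries of its admittance are $Y/2$, $\bar Y/2$ and $|Y|^2/2$. Products preserve Hölder continuity and the derivative bounds in (A2). Convolution preserves the coefficient bounds in (A3), with $b$ replaced by $2b+1$ in case (a).

Thus $\mathcal Z$ is admissible. Estimate (4) for its lower left entry gives (5). □

## Appendix B. Proofs of Proposition 1 and Theorem 2

**Proof of Proposition 1.** The kernels are even, and their real parts $\sin(\kappa|x|)/(\kappa|x|)$ and $J_0(\kappa_s|x|)$ are positive definite. This gives (A1).

Let $d=2$. After a smooth cutoff near $x=0$, each kernel has a continuous Fourier transform that is smooth away from its circle and rapidly decreasing at infinity, by nonstationary phase. The cutoff changes the transform by a smooth function. By Poisson summation, $\hat Z$ therefore differs by a smooth function from the corresponding continuous transform near each circle, and is smooth elsewhere.

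Near $|\xi|=\kappa$ this gives

$$\hat Z=\frac{c_0}{\omega}+S,\qquad\omega=\begin{cases}\sqrt{\kappa^2-|\xi|^2},&|\xi|\le\kappa,\\-j\sqrt{|\xi|^2-\kappa^2},&|\xi|>\kappa,\end{cases} \tag{B.1}$$

with $c_0=2\pi R_1/\kappa$ and $S$ smooth. Since $\omega^2$ is smooth,

$$Y=\frac{\omega(c_0-\omega S)}{c_0^2-\omega^2S^2}=S_1+S_2\omega$$

near the circle, with $S_1,S_2$ smooth. Near $|\xi|=\kappa_s$, if $R_2>0$, the singular part of $\hat Z$ is a nonzero multiple of $(|\xi|^2-\kappa_s^2)^{-1}$ off the circle. Hence $Y$ is smooth there.

This proves (A2), Hölder continuity and $|\hat Z|\le C/\rho$. Finally, $\omega=\omega^2/\omega$ is a multiple of the transform of $(\Delta+\kappa^2)k_1$, which is $O(|x|^{-2})$ at infinity. Multiplication by a smooth compactly supported symbol preserves this decay. Thus $\check Y(x)=O(|x|^{-2})$, and (A3)(a) holds.

For $d=1$,

$$\hat Z(\xi)=z(0)-\frac{jR_1}{\kappa}\Big[\log\big(1-e^{-j(\kappa+\xi)}\big)+\log\big(1-e^{-j(\kappa-\xi)}\big)\Big]. \tag{B.2}$$

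Hence $|\hat Z|\asymp\log(2/\rho)$ and $|Y^{(r)}|\le C_r\rho^{-r}\log^{-2}(2/\rho)$ for $r\ge1$. Moreover, $Y(\xi_0+t)-Y(\xi_0-t)=O(\log^{-2}(1/t))$ at $\xi_0=\pm\kappa$.

Integration by parts gives $|x||\check Y(x)|=|\int Y'e^{j\xi x}|$. On each interval $|\xi-\xi_0|\le1/|x|$, replace the exponential by its value at $\xi_0$. Both the resulting integral and the error are $O(\log^{-2}|x|)$. On the complement, a second integration by parts gives the same bound. This proves (A3)(b). □

**Proof of Theorem 2.** (i) By (B.1) and (B.2), $\hat Z$ is integrable, with $\operatorname{Re}\hat Z\ge1$ and $\operatorname{Im}\hat Z\ge-C$. Thus $|\hat Z|\le C\operatorname{Re}\hat Z+\operatorname{Im}\hat Z$, and

$$\|b_u\|^2\le\mathcal E:=\int|\hat Z||\hat b_u|^2\le C|\langle b_u,Zb_u\rangle|=C|\langle a_u,b_u\rangle|.$$

Let $\chi$ be a smooth cutoff of scale $n$, equal to one on $\Omega$. By Parseval's identity and Cauchy–Schwarz,

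$$|\langle a_u,b_u\rangle|^2=|\langle\chi a_u,b_u\rangle|^2\le\mathcal E\int|Y(\xi)||\hat\chi(\xi-u)|^2.$$

Hence $\mathcal E$ is at most a constant times the last integral. Since $u\in\Sigma$, near $u$ we have $|Y(\xi)|\le C|\xi-u|^{1/2}$ for $d=2$, and $|Y(\xi)|\le C/\log(1/|\xi-u|)$ for $d=1$. The rapid decay of $\hat\chi$ on the scale $1/n$ gives (7).

(ii) Put $Z^\circ=Z-z(0)I$. Then $b_u-a_u/z(0)=-GZ_X^\circ a_u/z(0)$ on $X$. By independence,

$$\mathrm E\|Z_X^\circ a_u\|^2\le p^3\|Z_\Omega^\circ\|^2n^2+p^2n^2\sum_{0<|x|\le2n}|z(x)|^2.$$

The sum is $O(\log n)$. Truncating $z$ smoothly beyond distance $2n$ does not change $Z_\Omega$, and it averages (B.1) on the scale $1/n$. Hence $\|Z_\Omega^\circ\|\le C\sqrt n$. Since $\mathrm EL=pn^2$, we obtain (8). □

## Appendix C. Proofs of Theorem 3 and Proposition 2

**Proof of Theorem 3.** We first recall the standard criterion [1,2]. Let $\mathbf y=\mathbf F\mathbf t+\mathbf e$, where the columns of $\mathbf F$ have norm $\sqrt L$ and coherence at most $\mu$. Suppose that $\mathbf t$ has support $\Lambda$ and least nonzero modulus $t_{\min}$, and that $|\langle\mathbf F_i,\mathbf e\rangle|\le\beta L$ for all $i$. Then OMP succeeds if

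$$(1-2\tau\mu)t_{\min}>2\beta. \tag{C.1}$$

Indeed, after fewer than $\tau$ correct selections the residual is $\mathbf F\mathbf t'+\mathbf e$, where $\mathbf t'$ is supported in $\Lambda$ and $\|\mathbf t'\|_\infty\ge t_{\min}$. After division by $L$, its correlations outside $\Lambda$ are at most $\tau\mu\|\mathbf t'\|_\infty+\beta$. Some correlation in $\Lambda$ is at least $(1-\tau\mu)\|\mathbf t'\|_\infty-\beta$. Selected columns have zero correlation, so OMP selects a new index in $\Lambda$.

Now put $\mu=L^{-1/2+\varepsilon/4}$, and assume (4)–(6) with right side $\mu L$. For any $N$ fixed columns of norm $\sqrt L$,

$$\Pr\Big\{\max_i|\langle\mathbf F_i,\mathbf w\rangle|\ge tL\Big\}\le Ne^{-Lt^2/\sigma^2}. \tag{C.2}$$

(a) Take $\mathbf F=\mathbf A$ and $\mathbf t_i=g(u_i)\mathbf s_i$, so that $t_{\min}\ge cs_{\min}$. By (4), the coupling contributes at most $\tau\mu s_{\max}\le L^{-\varepsilon/4}s_{\min}$ to $\beta$. Also $\tau\mu\le L^{-\varepsilon/4}$. Apply (C.2) with $t=cs_{\min}/8$, and then (C.1).

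(b) By (5) and (6), the columns $\sqrt L\,\mathbf B_i/\|\mathbf B_i\|$ have coherence at most $C\mu$, and the rescaled amplitudes are at least $cs_{\min}/2$. The same argument applies with $\mathbf e=\mathbf w$.

(c) By (4) and (6),

$$L^{-1}\langle\mathbf A_i,\mathbf B\mathbf s\rangle=g(u_i)\mathbf s_i+\sum_{k\in\Lambda}E_{ik}\mathbf s_k,\qquad|E_{ik}|\le2\mu.$$

By Hoeffding's inequality, the sum has modulus at least $cs_{\min}/4$ with probability at most $4\exp(-c^2/(256\tau\mu^2\mathrm{DR}))$. Take a union bound over $i$, and use (C.2) with $t=cs_{\min}/4$. Outside these events, the normalized correlations exceed $cs_{\min}/2$ in modulus exactly on $\Lambda$. □

**Proof of Proposition 2.** Let $P^\perp$ project off $a_0$ in $\mathbb C^L$, and put $r=P^\perp b_0$. Define

$$\|F\|_U^2=n^{-d}\sum_{i=1}^N|\langle a_{u_i},F\rangle|^2,\qquad H(x)=1_X(x)\big(1_X(x-e_1)+1_X(x+e_1)-2p\big).$$

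The first expression is the squared norm of an orthogonal projection of $F$ in $\ell_2(\Omega)$. Expanding $G$ to first order gives

$$\|r+j\nu P^\perp H\|\le4\nu^2\sqrt L. \tag{C.3}$$

Put $\zeta_x=1_X(x)-p$. In the orthogonal expansion of $\langle a_v,H\rangle$ in these variables, the coefficient of $\zeta_x\zeta_{x+e_1}$ has modulus $|1+e^{jv\cdot e_1}|$. This is at least one near $v=0$, so $\mathrm E\|H\|_U^2\ge cn^d$.

Switching one site changes at most three entries of $H$, each by a bounded amount. The squared changes of $\|H\|_U^2$ therefore sum to at most $C(\|H\|^2+n^d)=O(n^d)$. By [21], its variance is $O(n^d)$. Also $\sum_xH(x)$ has mean $O(n^{d-1})$ and variance $O(n^d)$, so $\|H-P^\perp H\|=o(\sqrt L)$ in probability.

For small fixed $\nu$, (C.3) now shows that with probability tending to one

$$m:=\max_i|\langle a_{u_i},r\rangle|\ge\|r\|_U\ge c\nu\sqrt L.$$

Let the maximum be attained at $v_*\ne0$, and choose a third grid point $u'$. Put $\mu=L^{-1/4}$. By (4) and (6), both $m$ and $|\langle a_{v_*},P^\perp b_{u'}\rangle|$ are at most $C\mu L$, while $cL\le|\langle a_{u'},P^\perp b_{u'}\rangle|\le L$.

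Choose $s$ so that $s\langle a_{u'},P^\perp b_{u'}\rangle$ has modulus $m/2$ and phase opposite to that of $\langle a_{u'},r\rangle$. Consider the scene $\mathbf y=b_0+sb_{u'}$. Since $|s|=O(\mu)$, OMP first selects $0$. The residual then has correlation at most $m/2$ at $u'$, and at least $(1-O(\mu))m$ at $v_*$. The second selection is therefore wrong. Finally, $\mathrm{DR}=|s|^{-2}\le(2L/m)^2\le CL$. □
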